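\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf #1.}}
\def\E{{\bf E}}
\def\X{{\cal X}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf On Predicting Stochastic Selected Bits\\ with an Almost Universal Semimeasure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some bits of a sequence are drawn from a computable conditional law,
and the others are chosen arbitrarily, possibly in response to the
past. Lattimore, Hutter and Gavane asked in 2011 whether universal
induction learns such stochastic patterns. We show that it can, if the
constant in the definition of universality is replaced by slowly
decreasing coefficients. For every computable nondecreasing
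$h(n)\to\infty$ we construct one lower semicomputable semimeasure that
dominates Solomonoff's prior with coefficients of order $n^{-h(n)}$ and
predicts every computable stochastic pattern with finite expected total
squared error. It needs no oracle, no normalization and no knowledge of
the selected positions. Some decrease is necessary: every lower
semicomputable semimeasure with coefficients of order $(\log n)^{-\beta}$,
$\beta<1$, almost surely fails to predict fair coin flips interleaved
with a suitable fixed sequence.
\end{abstract}

\tableofcontents

\section{Introduction}

Let bits $x_1,x_2,\dots$ be revealed one at a time, and suppose that
only some of them follow a law that one can hope to learn. The standard
example is supervised learning. Inputs and labels alternate, the labels
are a noisy function of the inputs, and nothing is known about the
origin of the inputs. Another example is the history of an agent, whose
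percepts follow the law of the environment while its actions may be far
more complex. One would like a single predictor, trained on the whole
sequence, to learn the lawful part.

The natural candidate is Solomonoff's semimeasure $M$
\cite{Sol78,ZL70}. It is enumerable (lower semicomputable), and it is
universal: it dominates every enumerable semimeasure with a constant
coefficient. Dominance makes it predict every computable measure, but
gives no direct information when a part of the sequence is incomputable.
Hutter \cite{Hut09} asked what happens in this case. Lattimore, Hutter
and Gavane \cite{LHG11} proved that the normalized version of $M$ learns
every computable {\em deterministic} pattern, and that $M$ itself can
fail to do so. Bauwens and Kuznetsov \cite{BK26} obtained bounds on the
accumulated errors for such patterns. The first open question of
\cite{LHG11} is the extension to {\em stochastic} patterns. Wyeth and
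Hutter \cite{WH25} raised it again for agents, expecting a negative
answer. Kusum \cite{Kus26} gave a positive answer for induction with a
reflective oracle, noting that this leaves the ordinary case unresolved.

The difficulty is to have enumerability, universality and prediction of
patterns together. The specialist algorithm of \cite{FSSW97}, run over
all patterns, predicts each of them, but provides neither of the other
two properties. If the label positions are known, one can multiply an
enumerable predictor of the inputs by an enumerable predictor of the
labels. Bauwens \cite{Bau14} showed that all such products can be
exponentially smaller than $M$.

\paradot{General motivating question}
Can an enumerable semimeasure predict all computable stochastic
patterns, and how close to universal can it be?

We approach this question through the work of Ryabko and Hutter
\cite{RH06}, who replaced dominance with a constant by dominance with
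decreasing coefficients. In our setting their condition reads
\begin{equation}\label{eq:dom}
 W(x_1\dots x_n)\;\ge\;c_n\,M(x_1\dots x_n).
\end{equation}
They showed that slowly decreasing coefficients still give prediction
on average. They also showed that adding a measure to a good predictor
can destroy convergence, because the added measure may take over on a
sparse set of steps and be wrong there. A universal semimeasure
dominates every enumerable contaminant of this kind. We use their first
idea as a remedy for the second phenomenon: the room left by decreasing
coefficients is spent on outweighing each possible contaminant by a
repaired copy of itself.

\paradot{The first concrete question}
Which coefficients in (\ref{eq:dom}) are compatible with prediction of
all patterns? Our main result, Theorem~\ref{th:main}, is that
$c_n=c\,n^{-h(n)}$ is compatible, however slowly the computable function
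$h$ grows. Thus $W$ codes every string within $h(n)\log n+O(1)$ bits of
$M$. Its conditional probabilities converge almost surely on the
selected positions of every pattern, with no averaging over time, and
the expected total squared error is bounded uniformly over all ways of
choosing the other bits.

\paradot{The second question}
Must the coefficients decrease? Theorem~\ref{th:neg} shows that they
must, and that even $c_n=c(\log n)^{-\beta}$ with $\beta<1$ is too large.
The case $\beta=0$ says that the theorem of \cite{LHG11} does not extend
to stochastic patterns for $M$ itself, on any reference machine.

Trading universality for convergence has a precedent in the work of
Hutter and Muchnik \cite{HM07}. They built a non-universal enumerable
semimeasure that converges on all Martin-L\"of random sequences of
computable measures. There the whole sequence is lawful. The sources of
the tools that we borrow are given where they are used.

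\paradot{Contents}
Section~\ref{sec:def} fixes the notation. Section~\ref{sec:pos} constructs
the predictor, and Section~\ref{sec:neg} proves the impossibility result.
Section~\ref{sec:misc} treats two special cases, and
Section~\ref{sec:out} lists what remains open.

\section{Notation and Definitions}\label{sec:def}

Let $\X=\{0,1\}$. We write $|z|$ for the length of $z\in\X^*$, and
$x_{1:n}$ and $x_{<n}$ for the prefixes of length $n$ and $n-1$. The base
of $\log$ is 2, and $\|\cdot\|$ is the $\ell_1$ norm.

A {\em semimeasure} is a function $W:\X^*\to[0,1]$ with
$W(z)\ge W(z0)+W(z1)$. It is {\em enumerable} if it is the limit of a
nondecreasing computable sequence of rational-valued functions. We fix
an enumerable semimeasure $M$ such that every enumerable semimeasure is
at most a constant multiple of $M$ \cite{ZL70}. A positive semimeasure
has plain and normalized predictions
\[
 W(a|z)=\frac{W(za)}{W(z)},\qquad
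 \widehat W(a|z)=\frac{W(za)}{W(z0)+W(z1)}.
\]

\begin{definition}[Patterns]
A pattern $f$ consists of a decidable set $D_f\subseteq\X^*$ and
probability vectors $f(\cdot|z)$ on $\X$, computable uniformly in
$z\in D_f$. A probability measure $\mu$ on $\X^\infty$ obeys $f$ if
$\mu(za)=\mu(z)f(a|z)$ for all $z\in D_f$ and $a\in\X$.
\end{definition}

Outside $D_f$ the measure $\mu$ is unrestricted, and it need not be
computable. We write $\E$ for expectation under $\mu$. The error of $W$
after $n$ bits is
\[
 a_n=\|W(\cdot|x_{1:n})-f(\cdot|x_{1:n})\|\quad\text{if }x_{1:n}\in D_f,
 \qquad a_n=0\quad\text{otherwise}.
\]
The error $\hat a_n$ of $\widehat W$ is defined in the same way. For
$z\in D_f$ we have
\[
 \|\widehat W(\cdot|z)-W(\cdot|z)\|=1-W(0|z)-W(1|z)\le\|W(\cdot|z)-f(\cdot|z)\|.
\]
Hence $\hat a_n\le2a_n$, and positive results for $W$ carry over to
$\widehat W$.

A {\em forecaster} $\rho$ assigns to every $z$ nonnegative numbers
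$\rho(0|z),\rho(1|z)$ with sum at most 1. For $F\subseteq\X^*$ put
\[
 \rho[z;F]=\prod_{t\le|z|:\ z_{<t}\in F}\rho(z_t|z_{<t}).
\]
We use the same notation for patterns. The next lemma is standard. Its
second part is the chain rule argument of \cite{Sol78,RH06}, restricted
to selected positions.

\begin{lemma}[Selected likelihoods]\label{lem:basic}
Let $\mu$ obey $f$, let $F\subseteq D_f$, and let $\rho$ be a forecaster.
\begin{itemize}
\item[(a)] For $K>0$, with probability at least $1-1/K$ we have
$\rho[x_{1:n};F]\le Kf[x_{1:n};F]$ for all $n$.
\item[(b)] If $c>0$ and $\rho[z;F]\ge c\,f[z;F]$ for all $z$, then
\[
 \E\sum_{n:\ x_{1:n}\in F}\|\rho(\cdot|x_{1:n})-f(\cdot|x_{1:n})\|^2\le2\ln(1/c).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The ratio $\rho[x_{1:n};F]/f[x_{1:n};F]$ is a nonnegative supermartingale
starting at 1, so (a) is Ville's inequality. In (b), the expectation of
$\ln(f[x_{1:n};F]/\rho[x_{1:n};F])$ is at most $\ln(1/c)$. It equals the
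expected sum of the Kullback--Leibler divergences of $f(\cdot|x_{<t})$
relative to $\rho(\cdot|x_{<t})$, over $t\le n$ with $x_{<t}\in F$. Assign
any missing mass of $\rho$ to a dummy letter, apply Pinsker's inequality,
and let $n\to\infty$.
\end{proof}

\section{Prediction under Dominance with Decreasing Coefficients}\label{sec:pos}

\begin{theorem}[$\sum_n\E a_n^2<\infty$]\label{th:main}
Let $h:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded.
There are an enumerable semimeasure $W$ and a constant $c>0$ such that
\begin{itemize}
\item[(i)] $W(z)\ge c\,n^{-h(n)}M(z)$ for all $n\ge1$ and $z\in\X^n$;
\item[(ii)] for every pattern $f$ there is $C_f<\infty$ with
$\E\sum_na_n^2\le C_f$ for every $\mu$ that obeys $f$.
\end{itemize}
In particular, $a_n\to0$ and $\hat a_n\to0$ $\mu$-almost surely.
\end{theorem}

To repair a measure, we overwrite its predictions on selected positions.
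Lemma~\ref{lem:basic}(a) says that a {\em fixed} measure loses little by
this when the new predictions are correct. However, overwriting involves
division and is not monotone, so it cannot be applied to an enumerable
semimeasure as a whole. Applying it separately to each enumerated piece
does not help either: a piece may be a point mass, which loses an
exponential factor.

We therefore repair dyadic batches of pieces. There are few scales, so
all batches can be paid for. The final sum consists of few batches, so a
union bound applies to them. Such batches are familiar from the
logarithmic method of Bentley and Saxe \cite{BS80} and from algorithmic
statistics \cite{GTV01}.

A {\em stream} $\nu$ of horizon $N$ is a finite list of rational
probability measures on $\X^N$, produced one by one by an algorithm that
need not announce the end of the list. For $|z|\le N$, let $\nu(z)$ be
the sum of the probabilities that the members give to the prefix $z$.
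This function is enumerable. We say that a measure $P$ {\em follows} a
forecaster $\Phi$ on $D$ if $P(za)=P(z)\Phi(a|z)$ for all $a$ and all
$z\in D$ with $|z|<N$. This property is preserved by sums.

\begin{lemma}[Repair of a stream]\label{lem:repair}
Let $D,F$ be decidable sets, and let $\Phi$ be a computable forecaster
whose values are rational probability vectors. Let $\nu$ be a stream of
horizon $N$ and length less than $2^{3N}$ whose members follow $\Phi$ on
$D$. One can effectively construct a stream $\nu'$, at most $3N$ times as
long, whose members follow $\Phi$ on $D\cup F$, and which has the
following property. There is a set ${\cal R}$ of at most $3N$ forecasters
such that, for all $|z|\le N$ and $K>0$,
\[
 \rho[z;F]\le K\,\Phi[z;F]\ \text{ for all }\rho\in{\cal R}
 \quad\Longrightarrow\quad \nu'(z)\ge\nu(z)/K.
\]
\end{lemma}

\begin{proof}
A batch is a set of list positions $B=\{r2^j+1,\dots,(r+1)2^j\}$ with
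$r\ge0$ and $0\le j<3N$. It is complete once all its positions are
filled. Let $P_B$ then be the average of its members, and let $\rho_B$ be
the conditional probabilities of $P_B$, set to $1/2$ where undefined. Let
$P_B'$ be the measure on $\X^N$ whose conditional probabilities are $\Phi$
on $D\cup F$ and $\rho_B$ elsewhere. Whenever a batch $B$ becomes
complete, append $|B|$ copies of $P_B'$ to $\nu'$. Each position lies in
$3N$ batches, which gives the bound on the length.

The binary expansion of the final length of $\nu$ partitions the list
into at most $3N$ complete batches. Call these {\em final}, and let
${\cal R}$ consist of their forecasters $\rho_B$. (The construction does
not need to know which batches are final.) Suppose $P_B(z)>0$. Since
$P_B$ follows $\Phi$ on $D$, the forecasters $\rho_B$ and $\Phi$ agree at
the proper prefixes of $z$ that lie in $D$. Hence
\[
 P_B'(z)=P_B(z)\,\Phi[z;F]/\rho_B[z;F].
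\]
Under the premise, $P'_B(z)\ge P_B(z)/K$ for every final $B$. Multiply by
$|B|$ and sum over the final batches.
\end{proof}

A stream repaired for one pattern may still contaminate the prediction
of another. Since a repair preserves the earlier ones, we can iterate the
lemma and give a larger weight to every further repair.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Decreasing $h$ only strengthens the claim, so assume $h(n)\le\log(n+1)$.
Put
\[
 m(N)=\max\big\{1,\ \big\lfloor(h(\lfloor\sqrt N\rfloor)/70)^{1/3}\big\rfloor\big\}.
\]
This function is computable, nondecreasing and unbounded. When $N$ is
understood we write $m=m(N)$. Fix $N_0\ge3$ such that for $N\ge N_0$
\begin{equation}\label{eq:N0}
 (m+1)^m\le N,\qquad 4m(m+1)\le N,\qquad N^{2m+2}<4^N.
\end{equation}
The constants $C_1,C_2,\dots$ below depend on neither $f$ nor $\mu$.

\paradot{Step 1: a common target for all patterns}
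Enumerate the partial computable functions $g_1,g_2,\dots$ on $\X^*$
whose values are positive rational probability vectors or the symbol
$\bot$. For every pattern $f$ there is a total $g_i$ that differs from
$\bot$ exactly on $D_f$ and satisfies
$g_i(a|z)\ge(1-2^{-|z|-1})f(a|z)$ there. Call such an $i$ an index of $f$.
Since $\prod_{k\ge1}(1-2^{-k})\ge1/4$,
\begin{equation}\label{eq:rational}
 g_i[z;F]\ge\tfrac14f[z;F]\qquad\text{for all $z$ and }F\subseteq D_f.
\end{equation}
As in \cite{HM07}, a program will be used only to a depth up to which it
has halted on all strings. Let
\[
 A=\{(i,l):\ i\le l,\text{ and $g_i$ halts on all $z$ with }m(|z|)\le l\}.
\]
This set is computably enumerable. For $E\subseteq A$ put
\[
 F_i^E=\{z:\ (i,m(|z|))\in E,\ g_i(z)\ne\bot\},
\]
and call $i$ awake at $z$ if $z\in F^E_i$. Only finitely many indices are
awake at any $z$.

Define $\Phi^E$ by the specialist algorithm of \cite{FSSW97}. The initial
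weights are $\pi_i=1/(i(i+1))$. The vector $\Phi^E(\cdot|z)$ is the
weighted average of $g_i(\cdot|z)$ over the awake $i$, and is uniform if
there are none. On observing $a$, each awake weight is multiplied by
$g_i(a|z)/\Phi^E(a|z)$. This preserves the total weight, so no weight
ever exceeds 1. In other words,
\begin{equation}\label{eq:spec}
 \Phi^E[z;F^E_i]\ge\pi_i\,g_i[z;F^E_i].
\end{equation}
For finite $E\subseteq A$, both $\Phi^E$ and $F_i^E$ are computable
uniformly in $E$. Write $\Phi=\Phi^A$ and $F_i=F_i^A$. The set
$A_N=\{(i,l)\in A:l\le m(N)\}$ has at most $m^2$ elements. On strings of
length at most $N$, the objects $\Phi^{A_N}$ and $F_i^{A_N}$ coincide with
$\Phi$ and $F_i$.

\paradot{Step 2: iterated repair at horizon $N$}
Let $N\ge N_0$. For each $z$ with $|z|\le N$, and each integer $k$ with
$0\le k<2^NM(z)$, list one copy of the uniform measure on the extensions
of $z$ in $\X^N$. This gives a stream $\nu^\emptyset$ with
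\begin{equation}\label{eq:base}
 \nu^\emptyset(z)\ge2^NM(z)\ \ (|z|\le N),\qquad
 \text{length}\le2(N+1)2^N\le N^22^N.
\end{equation}

Let $0\le v\le|A_N|$, and let $E$ consist of the first $v$ elements
enumerated into $A_N$. Let ${\cal S}$ be the set of sequences of distinct
elements of $\{1,\dots,m\}$, including the empty sequence. By
(\ref{eq:N0}), $|{\cal S}|\le N$. For $s\in{\cal S}$ and $i\le m$ not in
$s$, obtain $\nu^{si}$ from $\nu^s$ by Lemma~\ref{lem:repair}, with the
forecaster $\Phi^E$ and the sets
\[
 D=\bigcup_{k\in s}F_k^E,\qquad F=F_i^E.
\]
By induction, the members of $\nu^s$ follow $\Phi^E$ on
$\bigcup_{k\in s}F^E_k$, and the length of $\nu^s$ is at most
$N^{2+2|s|}2^N<2^{3N}$. So the lemma always applies. Put
\begin{equation}\label{eq:V}
 V_{N,v}(z)=2^{-N}N^{-13m}\sum_{s\in{\cal S}}N^{8|s|}\,\nu^s(z)\qquad(|z|\le N),
\end{equation}
and $V_{N,v}(z)=0$ for $|z|>N$. The total mass is at most
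$N^{-13m}\cdot N\cdot N^{8m}\cdot N^{2+2m}\le1$.

There are at most $N$ values of $v$, so $\sum_{N,v}N^{-3}V_{N,v}$ is an
enumerable semimeasure. By universality of $M$ and (\ref{eq:base}),
\begin{equation}\label{eq:sandwich}
 N^{-13m}M(z)\le V_{N,v}(z)\le C_1N^3M(z)\qquad(|z|\le N).
\end{equation}

\paradot{Step 3: definition of $W$ and proof of (i)}
The version $v=|A_N|$ uses the correct target $\Phi$. We cannot recognize
it, but we can give each version much more weight than the previous
ones. Let $\eps_N=N^{-3/4}$ and
\[
 W_N=\frac12\sum_{v=0}^{|A_N|}N^{-18m(m^2-v)}\,V_{N,v},\qquad
 W(z)=\sum_{N\ge N_0}N^{-2}(1-\eps_N)^{|z|}\,W_N(z).
\]
The weights in $W_N$ sum to at most 1, and enumerating $A_N$ only adds
terms. Thus $W$ is an enumerable semimeasure. Moreover
$W_N(z)=W_N(z0)+W_N(z1)$ for $|z|<N$, and by (\ref{eq:sandwich})
\begin{equation}\label{eq:WN}
 N^{-32m^3}M(z)\le W_N(z)\le C_1N^3M(z)\qquad(|z|\le N).
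\end{equation}
For $|z|=n\ge N_0$, keep only the term $N=n^2$. Since
$(1-n^{-3/2})^n\ge1/n$, we get $W(z)\ge n^{-69m(n^2)^3}M(z)$. For large
$n$ this is at least $n^{-h(n)}M(z)$. As $W$ is positive, the finitely
many remaining strings are covered by the constant $c$.

\paradot{Step 4: the terms that do not follow $\Phi$ are negligible}
Let $\mu$ obey $f$, let $i$ be an index of $f$, and let
$n_i=\min\{n:m(n)\ge i\}$. Then $F_i=\{z\in D_f:|z|\ge n_i\}$. By
(\ref{eq:rational}) and (\ref{eq:spec}),
\begin{equation}\label{eq:Phi}
 \Phi[z;F_i]\ge\tfrac14\pi_i\,f[z;F_i].
\end{equation}
Take $N\ge\max(N_0,n_i)$ and consider the version $v=|A_N|$. The repairs
$\nu^s\mapsto\nu^{si}$, over all $s$ not containing $i$, involve at most
$3N^2$ forecasters in their sets ${\cal R}$. These forecasters are fixed
before the data are drawn. Let ${\cal G}_N$ be the event that all of them
satisfy $\rho[x_{1:n};F_i]\le N^5f[x_{1:n};F_i]$ for all $n$.
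Lemma~\ref{lem:basic}(a) gives
\[
 \mu({\cal G}_N)\ge1-3N^{-3}.
\]
Suppose ${\cal G}_N$ holds, and let $z=x_{1:n}$ with $n\le N$. We have
$4/\pi_i\le N$ by (\ref{eq:N0}). So (\ref{eq:Phi}) and
Lemma~\ref{lem:repair} give $\nu^{si}(z)\ge N^{-6}\nu^s(z)$, that is,
\[
 N^{8|s|}\nu^s(z)\le N^{-2}\cdot N^{8|si|}\nu^{si}(z).
\]
The map $s\mapsto si$ is injective. Hence, in (\ref{eq:V}), the terms
without $i$ sum to at most $N^{-2}$ times the terms with $i$.

By (\ref{eq:sandwich}), the contribution of all earlier versions to
$W_N(z)$, divided by that of the last version, is at most
\[
 \sum_{k\ge1}N^{-18mk}\,C_1N^{3+13m}\le2C_1N^{-2}.
\]
Write $W_N=W_N'+W_N''$, where $W_N'$ collects the terms of the last
version with $i\in s$. Then $W_N'$ follows $\Phi$ on $F_i$, and
\begin{equation}\label{eq:small}
 W_N''(x_{1:n})\le C_2N^{-2}\,W_N'(x_{1:n})\qquad\text{on ${\cal G}_N$, for }n\le N.
\end{equation}

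\paradot{Step 5: proof of (ii)}
Let $n\ge\max(N_0,n_i)$. With probability at least $1-2n^{-2}$, all the
events ${\cal G}_N$ with $N>n$ hold. Suppose that they do and that
$z=x_{1:n}\in D_f$. Put
\[
 Y=\sum_{N>n}N^{-2}(1-\eps_N)^{n+1}W_N'(z).
\]
By (\ref{eq:small}), $W(za)=\Phi(a|z)Y+r_a$ with $r_a\ge0$ and
$r_0+r_1\le C_2n^{-2}Y$. Therefore
\begin{equation}\label{eq:norm}
 \|\widehat W(\cdot|z)-\Phi(\cdot|z)\|\le2C_2n^{-2}.
\end{equation}
Mass is lost at $z$ only through the factors $1-\eps_N$ and through the
term $N=n$, which ends there. By (\ref{eq:WN}), part (i) and
$h(n)\le\log(n+1)$,
\[
 W(z)-W(z0)-W(z1)\le n^{-3/4}W(z)+C_1n\,e^{-n^{1/4}}M(z)\le C_3n^{-3/4}W(z).
\]
Thus $\|W(\cdot|z)-\Phi(\cdot|z)\|\le C_4n^{-3/4}$, and
\[
 a_n^2\le2\|\Phi(\cdot|z)-f(\cdot|z)\|^2+2C_4^2n^{-3/2}.
\]
On the exceptional event, and for $n<N_0$, use $a_n^2\le4$. Sum over $n$
and apply Lemma~\ref{lem:basic}(b) to (\ref{eq:Phi}). This gives
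\begin{equation}\label{eq:final}
 \E\sum_{n\ge n_i}a_n^2\le4\ln\big(4i(i+1)\big)+C_5.
\end{equation}
The steps before $n_i$ add at most $4n_i$.
\end{proof}

\section{Contamination When the Coefficients Decrease Too Slowly}\label{sec:neg}

We turn to the second question. For strings or sequences $u,y$ of equal
length write $u\oplus y=u_1y_1u_2y_2\dots$, and call the $u_t$ inputs and
the $y_t$ labels. The pattern in this section says only that the labels
are fair coin flips. Let $\lambda$ denote the uniform measure.

\begin{theorem}[$a_n\not\to0$ and $\hat a_n\not\to0$]\label{th:neg}
Let $0\le\beta<1$ and $\frac12<q<2^{-\beta}$. Let $W$ be an enumerable
semimeasure such that $W(z)\ge c(\log|z|)^{-\beta}M(z)$ for some $c>0$ and
all $|z|\ge2$. There is an input sequence $u\in\X^\infty$ such that, for
$\lambda$-almost every $y$,
\[
 W(0\,|\,u_1y_1\dots y_{t-1}u_t)\ge q\qquad\text{for infinitely many }t.
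\]
The same then holds for $\widehat W$.
\end{theorem}

As in the contamination example of \cite{RH06}, the damage is done on
sparse steps. Here the contaminant is a sum of small bets on runs of zero
labels. The chance that a bet takes over is comparable to its share of
the current mass, so we need an input along which these shares have a
large sum. The gain comes from a harmonic series: a bet placed at a new
node has a large share while little else has been enumerated below it.
Andreev and Kumok \cite{AK14} used this effect to show that the ratios of
discrete to continuous a priori probability can have a divergent sum
along a sequence. We need a quantitative version that involves the
labels.

\begin{proof}
Let $\theta=\log(1/q)>\beta$. Fix an integer $\kappa\ge5$ with
\[
 (\beta+3/\kappa)/\theta\le1-2/\kappa.
\]
We prove the following claim. Every input string $u$ of sufficiently
large length $\ell$ has a finite extension $u'$ such that, with
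probability at least $1-3/\ell$ over the labels, the inequality of the
theorem holds for the input $u'$ at some $t$ with $\ell<t\le|u'|$.

The theorem follows from the claim. Iterating it gives an infinite input
and events, on disjoint ranges of $t$, whose probabilities tend to 1.
Almost surely infinitely many of them occur.

\paradot{Step 1: a process for each $u$}
Let $|u|=\ell\ge1$, and put
\[
 L=2^{\kappa\ell},\qquad N=2^L,\qquad R=144\ell^4.
\]
Consider the $2N$-ary tree of depth $N$. A node $w$ at depth $k$ has
weight $\alpha_w=2^{-k}$ and an input string $u_w$. The string of the root
is $u$. The string of a child of $w$ is $u_w0^{2L}$ followed by the
number of the child, written with $L+1$ bits.

The process creates nodes one at a time. The {\em load} $s_w$ is the total
weight of the nodes created so far in the subtree of $w$, including $w$.
A node is {\em full} if $s_w\ge N\alpha_w$. In terms of the current load
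define
\[
 j_w=\lceil\log(s_w/\alpha_w)\rceil,\qquad p_w=2^{-j_w},\qquad\text{so that}\quad
 \frac{\alpha_w}{2s_w}<p_w\le\frac{\alpha_w}{s_w},
\]
and
\[
 G_w=\big\{y\in\X^{|u_w|}:\ W(u_w0^{j_w}\oplus y0^{j_w})>R\,\alpha_w\lambda(y)/N\big\}.
\]
Call $w$ {\em answered} if $\lambda(G_w)>\ell^{-2}$. For a given load this
property is semidecidable, because $W$ is enumerable.

The process keeps a branch that starts at the root. It first creates the
root, and then repeatedly performs the first applicable rule.
\begin{enumerate}
\item If some node of the branch is full or has depth $N$, remove from
the branch the shallowest such node and all nodes below it. If this node
is the root, stop.
\item If the sum of $\alpha_w/s_w$ over the non-root nodes of the branch
exceeds $L/36$, search for an answered node among them. When one is
found, call it {\em killed}, and remove it and all nodes below it from the
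branch.
\item Create the next unused child of the last node of the branch, and
append it to the branch.
\end{enumerate}
Removed nodes still count in the loads. A removed node never returns, so
its own load is final. Nodes are created only when no node of the branch
is full. Hence always $s_w\le(N+1)\alpha_w$, and no node needs more than
$2N$ children. In rule 2 we have $j_w\le L$ on the whole branch. The tree
is finite, so the process either stops or searches forever in one
application of rule 2.

\paradot{Step 2: the process does not stop}
Suppose it stops. In this step $s_w,j_w,p_w,G_w$ refer to the final loads,
unless stated otherwise, and sums run over created nodes. Let $Z\ge N$ be
the total weight. Let $Z_{\rm leaf}$, $Z_{\rm full}$ and $Z_{\rm kill}$ be
the total weights of the nodes of depth $N$, of the full nodes and of the
killed nodes.

For each $k<N$, the loads at depth $k$ sum to at least $Z_{\rm leaf}$. So
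the weights at depth $k$ sum to at least $Z_{\rm leaf}/(N+1)$. It follows
that the nodes of depth less than $N$ weigh at least $Z_{\rm leaf}/2$, and
therefore at least $Z/3$. Each of them is full, or killed, or was removed
together with a full or killed ancestor $w$. The nodes removed together
with $w$ weigh less than $\alpha_w$ in total. Consequently
\begin{equation}\label{eq:third}
 Z/3\le2(Z_{\rm full}+Z_{\rm kill}).
\end{equation}

We first bound $Z_{\rm full}$. For a proper descendant $v$ of $w$, let
$s_w(v)$ be the load of $w$ just before $v$ is created. Rule 2 did not
apply at that moment, so $\sum_w\alpha_w/s_w(v)\le L/36$, where $w$ runs
over the non-root proper ancestors of $v$. On the other hand, for fixed
$w$,
\[
 \sum_{v\text{ below }w}\frac{\alpha_v}{s_w(v)}
 \ge\sum_{v\text{ below }w}\ln\frac{s_w(v)+\alpha_v}{s_w(v)}
 =\ln\frac{s_w}{\alpha_w}.
\]
Multiplying the first inequality by $\alpha_v$ and summing over $v$, we get
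\[
 \sum_{w\ne\rm root}\alpha_w\ln(s_w/\alpha_w)\le ZL/36.
\]
All the logarithms are nonnegative, and those of full nodes are at least
$L\ln2$. Adding the weight of the root,
\begin{equation}\label{eq:full}
 Z_{\rm full}\le1+Z/24.
\end{equation}

Next we bound $Z_{\rm kill}$. Call a killed node {\em early} if the sum of
$p_{w'}$ over its killed proper ancestors $w'$ is at most $1/(2\ell^2)$,
and {\em late} otherwise. Let $Z_{\rm early}$ and $Z_{\rm late}$ be the two
total weights. For early $w$, delete from $G_w$ every $y$ in which, for
some killed proper ancestor $w'$, the $j_{w'}$ labels after position
$|u_{w'}|$ are all zero. The remaining set $G'_w$ has
$\lambda(G'_w)\ge1/(2\ell^2)$.

The strings $u_w0^{j_w}\oplus y0^{j_w}$, for early $w$ and $y\in G_w'$, are
pairwise incomparable. Indeed, for incomparable nodes the inputs differ,
for the same node the labels differ, and for a node and its ancestor the
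labels differ because of the deletion. So their $W$-values sum to at most
1. By the definition of $G_w$,
\[
 Z_{\rm early}\le2\ell^2N/R.
\]
For a late node, the sum of $p_w$ over its {\em early} proper ancestors
already exceeds $1/(2\ell^2)$: going down from the root, killed nodes
remain early until this happens. Multiplying by the weight of the late
node and summing,
\[
 \frac{Z_{\rm late}}{2\ell^2}\le\sum_{w\text{ early}}p_ws_w\le Z_{\rm early}.
\]
Hence $Z_{\rm kill}\le6\ell^4N/R\le Z/24$. With (\ref{eq:third}) and
(\ref{eq:full}) this gives $Z/3\le2+Z/6$, that is, $Z\le12$. This
contradicts $Z\ge N$.

So the process stays forever at some branch. From now on all quantities
refer to this last state. The non-root nodes of the branch satisfy
\begin{equation}\label{eq:stuck}
 \sum_wp_w>L/72,\qquad\lambda(G_w)\le\ell^{-2}\ \text{ for each }w.
\end{equation}
Let $u'$ be the input string of the last node, followed by $0^{2L}$. It
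extends $u_w0^{2L}$ for every $w$ on the branch.

\paradot{Step 3: the contaminant}
Let $P_w$ be the measure under which the inputs are $u_w0^\infty$, the
first $|u_w|$ labels are fair coin flips, and all later labels are zero.
Run the processes for all nonempty $u$ in parallel, and put
\[
 \chi=\sum_u4^{-|u|}\sum_{w\text{ created for }u}\frac{\alpha_w}{2N}\,P_w,
\]
where $N$ depends on $|u|$ as above. This is an enumerable semimeasure, so
$M$ dominates it with a constant. For large $\ell$ we have $2|u'|\le N^2$.
By the hypothesis on $W$, there is $c_1>0$ independent of $u$ such that
\begin{equation}\label{eq:lump}
 W(u_w0^r\oplus y0^r)\ge\delta\,\alpha_w\lambda(y)/N,\qquad
 \delta=c_14^{-\ell}L^{-\beta},
\end{equation}
for all $w$ on the branch, $r\le2L$ and $y\in\X^{|u_w|}$.

\paradot{Step 4: some bet takes over}
Let $d=\lceil\theta^{-1}(\beta+3/\kappa)\log L\rceil$. For large $\ell$,
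\[
 q^d\le8^{-\ell}L^{-\beta}\le\delta/R,\qquad 2^d\le2L\,4^{-\ell},\qquad d\le L.
\]
For a non-root node $w$ of the branch, let ${\cal L}_w$ be the event that
the $j_w+d$ labels after position $|u_w|$ are all zero. These events
concern disjoint blocks of labels, so they are independent. By
(\ref{eq:stuck}), their probabilities $2^{-d}p_w$ sum to more than
$4^\ell/144\ge\ell$. Keep a subfamily whose probabilities sum to a number
in $[\ell,\ell+1]$.

The probability that none of the kept events occurs is at most
$e^{-\ell}\le1/\ell$. Each ${\cal L}_w$ is independent of the first $|u_w|$
labels. So the probability that some kept ${\cal L}_w$ occurs while these
labels lie in $G_w$ is at most $(\ell+1)/\ell^2\le2/\ell$.

Thus, with probability at least $1-3/\ell$, some ${\cal L}_w$ occurs while
the string $y$ of the first $|u_w|$ labels is outside $G_w$. Then
(\ref{eq:lump}) gives
\[
 \frac{W(u_w0^{j_w+d}\oplus y0^{j_w+d})}{W(u_w0^{j_w}\oplus y0^{j_w})}
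 \ge\frac\delta R\ge q^d.
\]
The left side is a product of $2d$ conditional probabilities along the
observed sequence, each at most 1. Exactly $d$ of them are probabilities
of the label 0. One of these is at least $q$, which proves the claim.
\end{proof}

\section{Miscellaneous}\label{sec:misc}

\paradot{Deterministic patterns}
Let $f$ take only the values 0 and 1, and let the point mass $\mu$ on a
sequence $x$ obey it. Theorem~\ref{th:main} gives
$W(x_{n+1}|x_{1:n})\to1$ along the selected positions, which is false in
general for $M$ \cite[Thm.~12]{LHG11}. Moreover, an event of positive
$\mu$-probability now holds at $x$. So (\ref{eq:norm}) holds at all
selected $n\ge\max(N_0,n_i)$. Together with (\ref{eq:Phi}) and
$1-p\le-\ln p$, this shows that even the first powers of the normalized
errors are summable:
\[
 \sum_{n\ge n_i:\ x_{1:n}\in D_f}\big(1-\widehat W(x_{n+1}|x_{1:n})\big)
 \le\ln\big(4i(i+1)\big)+O(1).
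\]

\paradot{Known positions}
In classification, and for the agents of \cite{WH25}, the selected
positions are fixed in advance and only the law on them is unknown. One
round of repair is then enough, and the coefficients are polynomial.

\begin{proposition}[$\hat a_n\to0$ with polynomial coefficients]\label{prop:known}
For every decidable $D\subseteq\X^*$ there is an enumerable semimeasure
$W$ with $W(z)\ge\frac13(|z|+1)^{-9}M(z)$ such that $\hat a_n\to0$
$\mu$-almost surely whenever $\mu$ obeys a pattern $f$ with $D_f=D$.
\end{proposition}

\begin{proof}
Let $\Psi(z)=\sum_i\pi_i\,g_i[z;D]$, where a term is zero if one of the
required values of $g_i$ is undefined or $\bot$. For $N\ge3$ take the
stream of (\ref{eq:base}). In the notation of Lemma~\ref{lem:repair}, put
\[
 Q_N(z)=2^{-N}\sum_{B\text{ complete}}|B|\,\rho_B[z;\X^*\setminus D]\qquad(|z|\le N),
\]
and $Q_N(z)=0$ for $|z|>N$. Both $\Psi$ and $Q_N$ are enumerable, and $Q_N$
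is at most $3N^3$ at the empty string. Let $|z|<N$. If $z\in D$, then
$Q_N(za)=Q_N(z)$ and $\Psi(z0)+\Psi(z1)\le\Psi(z)$. If $z\notin D$, then
$\Psi(za)=\Psi(z)$ and $Q_N(z0)+Q_N(z1)=Q_N(z)$. Hence
\[
 W(z)=\frac13\Big(\Psi(z)\sum_{N\ge3}N^{-5}Q_N(z)+(|z|+1)^{-9}M(z)\Big)
\]
is an enumerable semimeasure.

Let $i$ be an index of $f$, and let $z=x_{1:n}$ and $N=n+1\ge3$. By
Lemma~\ref{lem:basic}(a), with probability at least $1-3N^{-2}$ every
final batch satisfies $\rho_B[z;D]\le N^3f[z;D]$. Since
$\Psi(z)\ge\frac14\pi_if[z;D]$, summing over the final batches and using
(\ref{eq:base}) gives
\[
 \Psi(z)Q_N(z)\ge\tfrac14\pi_iN^{-3}M(z).
\]
By the Borel--Cantelli lemma this holds for all large $n$, almost surely.
For such $n$, the quantity $Y=\Psi(z)\sum_{N>n}N^{-5}Q_N(z)$ is at least
$\frac14\pi_i(n+1)^{-8}M(z)$. So for $z\in D$
\[
 3W(za)/Y=\Psi(za)/\Psi(z)+O(1/n).
\]
By Lemma~\ref{lem:basic}(b), $\Psi(za)/\Psi(z)-f(a|z)\to0$ almost surely
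along the selected positions. Normalizing completes the proof.
\end{proof}

\section{Outlook and Conclusion}\label{sec:out}

We asked whether an enumerable semimeasure satisfying (\ref{eq:dom}) can
achieve $\hat a_n\to0$ almost surely. The answers are as follows.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
 order of $c_n$ & known positions & all patterns\\\hline
 constant & $-$ & $-$\\\hline
 $(\log n)^{-\beta}$, $\beta<1$ & $-$ & $-$\\\hline
 $n^{-9}$ & $+$ & ?\\\hline
 $n^{-h(n)}$, $h$ computable, $h\uparrow\infty$ & $+$ & $+$\\\hline
\end{tabular}
\end{center}

Thus stochastic selected bits can be predicted by an enumerable prior,
at an unavoidable but small cost in universality. Measured in extra code
length, $\beta\log\log n$ bits do not suffice for any $\beta<1$, while
$h(n)\log n$ bits suffice. We have not located the threshold between
these orders, and we do not know whether one polynomial serves all
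patterns.

A second question concerns the constant $C_f$. The bound (\ref{eq:final})
is logarithmic in the index of the pattern, as in Solomonoff's theorem.
However, it applies only from the time $n_i$, which is large when $h$
grows slowly. It would be useful to know how much of this delay is
necessary. Finally, our guarantees allow the unselected bits to be the
actions of an arbitrary policy. The next step would be to study agents
that plan with such a joint prior.

\end{document}
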